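# THE ONLINE PRICE OF FLEXIBILITY IN REUSABLE RESOURCE ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online allocation of one reusable resource with budget $B$ and at most one adversarial job per round. The platform chooses each job's size in $[1,X]$, where $X\le B$. Durations are non-increasing in the size and are at most $\lambda$. The known lower bound on the cost of this flexibility, of order $\log X$, covers only platforms that give every job the same size. We prove lower bounds for all online algorithms and match them. Suppose that a clairvoyant platform could serve every job with a known budget $W\in[B,\lambda]$, and let $r=\lambda/W$. For arbitrary revenues, the optimal randomized asymptotic competitive ratio against an oblivious adversary is $\Theta\big(\frac WB\min\{X,1+\ln r\}\big)$. If superlinear speedup is excluded and $r\ge16$, the term $1+\ln r$ is replaced by $L=\ln r/\ln\ln r$. In that case the leading constant is $1$ when $r$ and $X/L$ tend to infinity. For $W=B$, both $\Theta$-bounds hold even with unit revenues, although with fixed demands nothing would be lost.

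## 1 INTRODUCTION

A platform that rents out GPUs makes two decisions about a job: whether to admit it, and how many GPUs to give it. A small allocation leaves room for jobs that arrive soon. A large one finishes earlier and leaves room for jobs that arrive later. The cost of making the first decision online has been studied for three decades (Awerbuch et al., 1993; Sun et al., 2022; Ekbatani et al., 2025). This paper determines the cost of the second.

Our model is the flexible allocation model of *Online Reusable Resource Allocation with Adversarial Requests* (Anonymous, n.d.), which we call ORRA. For fixed demands, ORRA obtains the ratio $O(\max\{1,\lambda X/B\})$, where $\lambda X$ is the largest load the requests could generate. It handles flexible demands by drawing one size for all jobs, which loses a further factor $O(1+\log X)$. Its Theorem 6 shows that using a single size must lose that much. This leaves open what flexibility costs an algorithm that sizes each job separately.

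**Our results and techniques.** To separate sizing from admission, we replace the worst-case load by a known bound $W$ on the budget needed to serve every job offline. With fixed demands, the optimal ratio is then $\Theta(W/B)$, and it equals $1$ when $W=B$. Any additional factor is due to sizing. For $1\le X\le B\le W\le\lambda$, $r=\lambda/W$ and arbitrary revenues, the optimal randomized ratios are as follows.

| Requests | Optimal ratio |
|---|---|
| Fixed demands | $\Theta(W/B)$ |
| Flexible, no superlinear speedup, $r\ge16$ (Theorem 4) | $\Theta\big(\frac WB\min\{X,\frac{\ln r}{\ln\ln r}\}\big)$ |
| Flexible, general (Theorem 2) | $\Theta\big(\frac WB\min\{X,1+\ln r\}\big)$ |

The best bound on the cost of flexibility that depends only on $X$ is therefore linear in $X$. When $r$ is exponential in $X$, every online algorithm loses a factor $\Omega(X)$, even if all revenues are equal and the offline optimum rejects nothing. This is consistent with the logarithmic reduction in ORRA, which compares two *offline* optima. Fixing the size can turn an input that fits in the budget into an overloaded one, and the online algorithm then pays again for admission.

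Our lower bounds hide a target round in which an accepted job has a large expected load, whatever its size. The offline solution finishes most jobs before the target. It cannot do so for the last few, and these use up its budget when the construction is iterated. For general durations, we introduce a recursion that repeatedly shrinks this residual load. It gains a constant in the ratio for each doubling of the time scale.

Without superlinear speedup, a better ratio is possible, and it is attained by a rule that never reads the durations. When $X\ge\ln r/\ln\ln r$, the rule draws each size independently from the log-uniform distribution on $[1,\ln r/\ln\ln r]$. Jobs whose speedup is linear up to a cap give the matching lower bound.

## 2 RELATED WORK

Logarithmic ratios for admission control with known durations go back to Awerbuch et al. (1993). Sun et al. (2022) obtain the optimal order for knapsacks with departures and small items. Ekbatani et al. (2025) obtain the optimal leading term for job assignment with large capacities. On a single resource with fixed demands, any lower bound of this kind needs an overloaded input. Ours persist when there is no overload.

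The closest work on serving every job is load balancing of temporary tasks. Azar et al. (1997) give a logarithmic ratio for known durations, using the exponential potential of Aspnes et al. (1997). Algorithm 1 is that method with an added fallback, which replaces $\ln\lambda$ by $\ln(\lambda/W)$. Armon et al. (2003) prove lower bounds in terms of the durations, where the decision is a choice among many machines. Saha (2013) uses nested time windows to prove a logarithmic lower bound for non-preemptive machine minimization, where the decision is a start time. We also use nested windows. In our model, however, all jobs share one resource and start on arrival, so the offline solution cannot move a job elsewhere or postpone it.

Jobs whose size is chosen once are called moldable, and excluding superlinear speedup is the usual monotonicity assumption for them (Mounié et al., 2007). Our log-uniform sizes are a continuous, truncated version of the distribution in ORRA, redrawn for every job. The two lemmas of Section 3 use standard ideas. The first uses sampling with a split into large and small jobs (see, e.g., Feldman et al., 2016). The second uses increasing revenues with an unknown stopping time (see, e.g., Balseiro & Gur, 2019).

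## 3 PROBLEM STATEMENT AND PRELIMINARY

**Problem setup.** Each round $t\in[T]$ is either empty or brings one job. A job reveals a revenue $f_t\in(0,1]$ and a non-increasing, right-continuous duration curve $\lambda_t:[1,X]\to[1,\lambda]$, where $\lambda$ is an integer. In the notation of ORRA, $x_{\min}=1$, $x_{\max}=X$ and $\lambda_{\max}=\lambda$.

The platform immediately either rejects the job or accepts it with a size $x\in[1,X]$. An accepted job earns $f_t$ and is active in the rounds

$$I_t(x)=\{s\in\mathbb Z:\ 0\le s-t<\lambda_t(x)\}.$$

The *load* of a round is the total size of the active jobs, and it must not exceed $B$. Jobs may run beyond round $T$. The load cannot grow after the last arrival, so it is at most $B$ in those rounds too. A job is *monotone* if its work $x\lambda_t(x)$ is non-decreasing in $x$.

An input is *$W$-serviceable* if all its jobs can be given sizes $x_t^\star\in[1,X]$ so that every round has load at most $W$. We call these sizes a *witness*. Throughout,

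$$1\le X\le B\le W\le\lambda,\qquad r=\lambda/W.$$

Giving every job size $1$ shows that every input is $\lambda$-serviceable. Thus $W=\lambda$ imposes no restriction, while $W=B$ says that the offline optimum accepts everything.

Let $\mathrm{OPT}$ be the offline optimum with budget $B$. An online algorithm knows $X,B,W,\lambda,T$ and may be randomized. The input is fixed in advance. The algorithm has asymptotic ratio $\alpha$ if

$$\frac1\alpha\mathrm{OPT}-\mathbb E[\mathrm{ALG}]\le o(T)$$

uniformly over $W$-serviceable inputs, with the other parameters fixed. Let $\alpha^\star$ be the infimum of the achievable ratios, and let $\alpha^\star_{\rm mon}$ be the infimum when all jobs are monotone. Our algorithms need no additive term. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

**From sizing to admission.** A *sizing rule* assigns a size $z_t$ to every job online and ignores the budget. Its load is computed as if every job were accepted.

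**Lemma 1.** *Suppose that, on every input in some class, a sizing rule produces independent sizes in $[1,K]$, where $K\le X$. Suppose also that its expected load in every round is at most $U$, where $U\ge B$. Then there is an online algorithm with budget $B$ that accepts each job of such an input with probability at least*

$$\frac BU\max\Big\{\frac1{16},\ 1-3(K/B)^{1/3}\Big\}.$$

For fixed demands, Lemma 1 gives the ratio $16W/B$. For flexible demands, consider the rule $z_t=X$. A job that is active under this rule is also active under the witness, and there are at most $W$ such jobs in any round. Hence

$$\text{the rule } z_t=X \text{ has load at most } XW. \tag{1}$$

**From load to lower bounds.** A *hard distribution of value $V$* is a finitely supported distribution over finite $W$-serviceable inputs, with revenues not yet specified, together with job weights $v_t\in(0,1]$. We require that:

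- each $v_t$ is determined by the input up to round $t$;
- the expected total weight is $V$;
- every deterministic online algorithm with budget $B$ accepts expected weight at most $B$.

**Lemma 2.** *A hard distribution of value $V$ implies $\alpha^\star\ge V/B$. If its jobs are monotone, it implies $\alpha^\star_{\rm mon}\ge V/B$. If $W=B$ and all weights equal one constant, these bounds hold with unit revenues.*

Both lemmas are proved in Appendix A. The *trivial instance* consists of $\lfloor W\rfloor$ consecutive jobs of weight $1$ and constant duration $\lambda$. These jobs all overlap, so the instance is hard, with value at least $W/2$. It also gives the lower bound $\Omega(W/B)$ for fixed demands.

## 4 GENERAL DURATION CURVES

### 4.1 EXPONENTIAL SIZING WITH A FALLBACK

We divide the horizon into blocks of $\lambda$ rounds and run a fresh copy of Algorithm 1 on each block. The jobs of a block are active only within the window $J$ of $2\lambda$ rounds that starts with the block.

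---

**Algorithm 1** Exponential Sizing with a Fallback

1. Set $\Lambda(s)=0$ for all $s\in J$.
2. For each job $t$ of the block:
   - Choose $y_t\in\arg\min_{x\in[1,X]}\ x\sum_{s\in I_t(x)}e^{\Lambda(s)/(4W)}$.
   - Add $y_t$ to $\Lambda(s)$ for every $s\in I_t(y_t)$.
   - Output $z_t=y_t$ if $\Lambda(t)\le4W\ln r$, and $z_t=1$ otherwise.

---

By right-continuity, each attainable number of rounds has a least size attaining it. The minimum therefore exists and is found among at most $\lambda$ candidates.

**Theorem 1.** *On every $W$-serviceable input, Algorithm 1 has load at most $8W(1+\ln r)$ in every round.*

The proof is in Appendix B.1. Few rounds have a large value of $\Lambda$, and each round brings at most one job, so the fallback is rarely used.

### 4.2 A MATCHING LOWER BOUND

**Theorem 2.** *For all $1\le X\le B\le W\le\lambda$,*

$$\frac1{384}\cdot\frac WB\min\{X,1+\ln r\}\ \le\ \alpha^\star\ \le\ 128\cdot\frac WB\min\{X,1+\ln r\}.$$

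*If $W=B$, the lower bound holds with unit revenues.*

The proof, in Appendix B.2, alternates two operations on random instances with a hidden target.

- **Nesting** places one instance inside the target of another. The online loads at the target add up, but so do the offline loads.
- **Repetition** presents a random number of copies in succession and uses the target of the last copy. It multiplies all sizes by four and offers every job a new, long option of size $1$. The offline solution takes this option only in the last copy, so its load at the target falls by a factor four relative to the other sizes. An online algorithm cannot tell which copy is last and gets no such saving.

**Remark on the hard instance.** The resulting instance has $\Omega(W\min\{X,1+\ln r\})$ jobs in expectation. An online algorithm with any budget $B'$ accepts at most $B'$ of them in expectation, the same bound as if the resource were never returned. Together with Theorem 1 and (1), this shows that the least budget with which an online platform can serve every job of every $W$-serviceable input is $\Theta(W\min\{X,1+\ln r\})$. A deterministic rule attains this budget.

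## 5 MONOTONE DURATION CURVES

The long options above have large work, so those jobs exhibit superlinear speedup. We now show that this feature is necessary for a logarithmic lower bound.

---

**Algorithm 2** Log-Uniform Sizing

1. **Input:** a cap $K\in(1,X]$.
2. For each job $t$, independently draw $z_t\in[1,K]$ with density $1/(x\ln K)$.

---

**Theorem 3.** *On every $W$-serviceable input of monotone jobs, the expected load of Algorithm 2 in each round is at most $W(3K+\ln r)/\ln K$.*

The proof is in Appendix C.1. Define $L=\ln r/\ln\ln r$ for $r\ge16$, and $L=1$ for $r<16$.

**Theorem 4.** *For all $1\le X\le B\le W\le\lambda$,*

$$\alpha^\star_{\rm mon}=\Theta\Big(\frac WB\min\{X,L\}\Big).$$

*If $W=B$, this also holds with unit revenues. For arbitrary revenues, along any sequence of parameters with $r\to\infty$:*

1. *if $X/L\to\infty$, then $\alpha^\star_{\rm mon}=(1+o(1))\,\dfrac WB\cdot\dfrac{\ln r}{\ln\ln r}$;*
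2. *if $X/L\to0$ and $X/B\to0$, then $\alpha^\star_{\rm mon}=(1+o(1))\,\dfrac WB\cdot X$.*

The proof is in Appendix C.2. The lower bounds use only curves of the form $w/\min\{x,K\}$.

**Remark on the second regime.** In part 2 the hard jobs are perfectly parallel, with $\lambda_t(x)=w_t/x$. Even for such jobs, the rule that always uses the largest size is optimal to first order in this regime.

## 6 CONCLUSION

We determined, up to constants, the optimal randomized ratio for flexible allocation of one reusable resource when a bound $W$ on the offline load is known. Sizing alone can cost a factor linear in the largest allocation. For large $X$, excluding superlinear speedup saves a factor of order $\ln\ln r$.

The leading constant remains open for general curves, and for monotone curves outside the two regimes of Theorem 4. Our lower bounds for $W>B$ use widely spread revenues. They do not determine the ratio on overloaded inputs when $f_{\max}/f_{\min}$ is bounded.

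## REFERENCES

Anonymous. Online reusable resource allocation with adversarial requests. Manuscript, n.d.

A. Armon, Y. Azar, L. Epstein, and O. Regev. Temporary tasks assignment resolved. *Algorithmica*, 36(3):295–314, 2003.

J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

Y. Azar, B. Kalyanasundaram, S. Plotkin, K. Pruhs, and O. Waarts. On-line load balancing of temporary tasks. *Journal of Algorithms*, 22(1), 1997.

S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. *Management Science*, 65(9), 2019.

F. Ekbatani, Y. Feng, I. Kash, and R. Niazadeh. Online job assignment. arXiv:2506.06893, 2025.

M. Feldman, O. Svensson, and R. Zenklusen. Online contention resolution schemes. In *SODA*, 2016.

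G. Mounié, C. Rapine, and D. Trystram. A 3/2-approximation algorithm for scheduling independent monotonic malleable tasks. *SIAM Journal on Computing*, 37(2), 2007.

B. Saha. Renting a cloud. In *FSTTCS*, 2013.

B. Sun, L. Yang, M. Hajiesmaili, A. Wierman, J. C. S. Lui, D. Towsley, and D. H. K. Tsang. The online knapsack problem with departures. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 6(3), 2022.

## A PROOFS FOR RESULTS IN SECTION 3

### A.1 PROOF OF LEMMA 1

Simulate the sizing rule on all jobs, and mark each job independently with probability $p$. Fix a job $t$. Let $S$ be the load that the earlier marked jobs would place on round $t$ if all of them were accepted. Then $\mathbb E[S]\le pU$, and $S$ is independent of the size and mark of job $t$.

**First bound.** Set $p=B/(4U)$. Call a job *large* if its size exceeds $B/2$, and *small* otherwise. At the start, choose one of the two classes by a fair coin. Accept each marked job of that class if it fits.

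By Markov's inequality, $S\le B/2$ with probability at least $1/2$. On this event, job $t$ fits if its class was chosen. A small job needs at most $B/2$. A large job finds the resource empty, since no earlier marked large job is active. The acceptance probability is therefore at least $p/4=B/(16U)$.

**Second bound.** Let $\eta=(K/B)^{1/3}$. We may assume $\eta<1/3$. Set $p=(1-2\eta)B/U$ and accept every marked job that fits.

Since $S$ is a sum of independent variables in $[0,K]$, we have $\mathrm{Var}(S)\le K\,\mathbb E[S]\le\eta^3B^2$. Job $t$ is blocked only if $S>B-K\ge(1-\eta)B$. By Chebyshev's inequality, this has probability at most $\eta$. The acceptance probability is at least $(1-\eta)p\ge(1-3\eta)B/U$. $\square$

### A.2 PROOF OF LEMMA 2

Pad the inputs to a common length $T_0$, and put $v_t=0$ in empty rounds. Fix $M>1$ and set $f_t=v_tM^{t-T_0}$. These revenues are determined by the input so far, so they reveal nothing new. Independently draw $\theta\in[T_0]$ with $\Pr[\theta=t]=M^{-t}/Z$, where $Z$ normalizes the probabilities. Delete all jobs after round $\theta$, and write $\gamma=M^{-T_0}/Z$.

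Any single job fits in the budget, so $\mathbb E[\mathrm{OPT}]\ge\mathbb E[f_\theta]=\gamma V$.

For a deterministic algorithm, let $a_t\in\{0,1\}$ be its decisions when nothing is deleted. Its decisions up to round $\theta$ are the same after deletion. Therefore

$$\mathbb E[\mathrm{ALG}]=\sum_t\mathbb E[a_tv_t]\,M^{t-T_0}\Pr[\theta\ge t]\le\gamma\frac M{M-1}\sum_t\mathbb E[a_tv_t]\le\gamma\frac M{M-1}B.$$

Now concatenate independent copies, separated by $\lambda$ empty rounds. The result is $W$-serviceable. The bound on $\mathbb E[\mathrm{ALG}]$ applies to each copy after conditioning on the earlier copies and on the algorithm's random bits. If $\alpha<(1-1/M)V/B$, the expectation of $\mathrm{OPT}/\alpha-\mathrm{ALG}$ thus grows linearly in $T$. For each $T$, some fixed input attains at least this expectation. Letting $M\to\infty$ proves the bound.

If $W=B$ and every weight equals $v$, use unit revenues and delete nothing. Each copy then has $\mathbb E[\mathrm{OPT}]=V/v$ and $\mathbb E[\mathrm{ALG}]\le B/v$, and the same concatenation applies. $\square$

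## B PROOFS FOR RESULTS IN SECTION 4

### B.1 PROOF OF THEOREM 1

Fix a block. Let $\Lambda_{\rm end}$ be the final value of $\Lambda$, and put $\Phi=\sum_{s\in J}e^{\Lambda_{\rm end}(s)/(4W)}$. The corresponding sum starts at $2\lambda$.

Since $y_t\le W$, we have $e^{y_t/(4W)}-1\le y_t/(2W)$. By the choice of $y_t$, and because $\Lambda$ only increases, job $t$ raises the sum by at most

$$\frac{x_t^\star}{2W}\sum_{s\in I_t(x_t^\star)}e^{\Lambda_{\rm end}(s)/(4W)}.$$

The witness has load at most $W$, so summing over jobs gives $\Phi-2\lambda\le\Phi/2$. Thus $\Phi\le4\lambda$.

It follows that at most $4\lambda/r=4W$ rounds $s$ satisfy $\Lambda_{\rm end}(s)>4W\ln r$. Every job that uses the fallback arrives in such a round and has size $1$. These jobs contribute at most $4W$ to any load.

Consider the other jobs of the block that are active in a round $s$, and let $t$ be the last of them to arrive. All of them are active in round $t$. Their total size is at most the value of $\Lambda(t)$ just after job $t$, which is at most $4W\ln r$.

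Each round belongs to at most two windows, so its load is at most $8W(1+\ln r)$. $\square$

### B.2 PROOF OF THEOREM 2

The upper bound follows from Lemma 1, Theorem 1 and (1). For the lower bound, we first work with time *cells*, in which several jobs may arrive in order.

**Gadgets.** A *gadget* on $\ell$ cells is a finitely supported random pair consisting of a finite list of jobs and a target cell $H\in[\ell]$. Arrival cells are non-decreasing along the list and are at most $H$.

A job arriving in cell $a$ has finitely many *options* $(x,e)$, with $a\le e\le\ell$. Such an option uses $x$ units in cells $a,\dots,e$. The options of a job have distinct sizes, the smallest size is $1$, and a larger size never has a later end.

A *strategy* reads the list online and deterministically rejects each job or picks one of its options. It has no budget and is not told $H$. The gadget has *type* $(\ell,Q,c,p,k)$ if the following hold.

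- **(G1)** All sizes are at most $Q$, and the expected number of jobs is $c$.
- **(G2)** For every strategy, the expected load in $H$ is at least the expected number of accepted jobs.
- **(G3)** Every outcome has a witness, meaning an option for each job, with load at most $p$ in every cell. In this witness at most $k$ jobs cover $H$, and all of them have size $1$.

One job with the single option $(1,1)$ on one cell is a gadget $\mathcal G_0$ of type $(1,1,1,1,1)$.

**Lemma 3** (Repetition). *For every integer $n\ge1$, a gadget of type $(\ell,Q,c,p,k)$ yields one of type*

$$\big(n\ell,\ 4Q,\ 4(1-(3/4)^n)\,c,\ 4p,\ k\big).$$

*Proof.* Present independent copies in consecutive windows of $\ell$ cells. After each copy, stop with probability $1/4$, and always stop after copy $n$. Let $\sigma$ be the index of the last copy, and let $H$ be its target. Multiply all sizes by $4$, and give every job the additional option $(1,n\ell)$.

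Property (G1) follows from $\mathbb E[\sigma]=4(1-(3/4)^n)$.

For (G2), a job that takes the new option always contributes $1$ to the load in $H$. To count the other jobs, fix $i$ and condition on $\sigma\ge i$ and on the earlier copies. If we treat the new option as rejection, the decisions on copy $i$ form a strategy for the original gadget. The event $\sigma=i$ has conditional probability at least $1/4$ and is independent of the list and target of copy $i$. By (G2) for the original gadget, the jobs of copy $i$ that take old options contribute an expected load in $H$ of at least $\frac14\cdot4$ times their expected number. Summing over $i$ proves (G2).

For (G3), use the scaled witness in every copy, which gives load at most $4p$. Then switch the at most $k$ jobs that cover $H$ to the new option. This does not raise the load in any cell up to $H$. Every other job arrives by cell $H$ and does not cover it, so it ends before $H$. The load after $H$ therefore equals the load in $H$. $\square$

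**Lemma 4** (Nesting). *For every integer $q\ge1$, a gadget of type $(\ell,Q,c,p,k)$ yields one of type*

$$\big(\ell^q,\ Q,\ qc,\ p+(q-1)k,\ qk\big).$$

*Proof.* Take the given gadget as the outer one, and take an independent inner gadget of type $(\ell',Q,c',p',k')$. Split each outer cell into $\ell'$ cells, keeping the time intervals of all outer options. After the outer list, present the inner list inside the outer target cell. The new target is the inner target.

An outer job that covers the outer target also covers the new one. Apply (G2) to the outer jobs, and then to the inner jobs conditionally on the outer outcome. Adding the two inequalities gives (G2).

The union of the two witnesses has load at most $p$ outside the outer target and at most $k+p'$ inside it. At most $k+k'$ jobs cover the new target, all with size $1$. The resulting type is

$$(\ell\ell',\ Q,\ c+c',\ \max\{p,k+p'\},\ k+k').$$

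Induction on $q$ completes the proof. $\square$

**Step 1: The recursion.** Obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by repetition with $n=4^i$, followed by nesting with $q=2$. Its type is $(\ell_i,4^i,c_i,p_i,2^i)$, where

$$\log_2\ell_i=2(\log_2\ell_{i-1}+2i),\qquad c_i=8\big(1-(3/4)^{4^i}\big)c_{i-1},\qquad p_i=4p_{i-1}+2^{i-1}.$$

For every $j\ge0$, these recurrences give

$$\frac{\log_2\ell_j}{2^j}\le\sum_{i\ge1}\frac{4i}{2^i}=8,\qquad\frac{c_j}{8^j}\ge1-\sum_{i\ge1}(3/4)^{4i}>\frac12,\qquad\frac{p_j}{4^j}\le1+\sum_{i\ge1}2^{-i-1}=\frac32.$$

Apply nesting to $\mathcal G_j$ with $q=2^j$, and write $G=4^j$. We obtain a gadget with

$$\ell\le2^{8G},\qquad Q=G,\qquad c\ge G^2/2,\qquad p\le3G. \tag{2}$$

**Step 2: Choice of parameters.** Let $\mu=\min\{X/3,\frac18\log_2r\}$. If $\mu<1$, then $\min\{X,1+\ln r\}<7$, and the trivial instance proves the theorem.

Otherwise, let $G\ge1$ be the largest power of $4$ that is at most $\mu$. Here $r\ge256$, so $\log_2r\ge1+\ln r$ and

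$$G\ge\mu/4\ge\tfrac1{32}\min\{X,1+\ln r\}.$$

Put $m=\lfloor W/(3G)\rfloor$. Since $3G\le X\le W$, we have $m\ge W/(6G)$.

**Step 3: One arrival per round.** In the gadget (2), replace each job by $m$ consecutive duplicates and each cell by $\lfloor W\rfloor$ rounds. The duplicated witness has load at most $3Gm\le W$ in each cell. Every job uses at least one unit in its arrival cell, so at most $\lfloor W\rfloor$ jobs arrive in a cell. Release them in order, one per round, from the first round of that cell.

A job given size $x\in[1,X]$ uses its largest option of size at most $x$, and runs through the last round of that option's end cell. This defines a non-increasing, right-continuous curve. Its values lie between $1$ and $\ell W\le rW=\lambda$. The duplicated witness shows that the input is $W$-serviceable.

**Step 4: Final bound.** Fix a deterministic algorithm, and let $\tau$ be the last round of cell $H$. For each $u\in[m]$, its decisions on the $u$-th duplicates form a strategy for the gadget. If the chosen option covers $H$, the job is active in round $\tau$, with a size at least that of the option. Summing (G2) over $u$ gives

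$$\mathbb E[\text{number of accepted jobs}]\le\mathbb E[\text{load in round }\tau]\le B.$$

With unit weights, this is a hard distribution of value

$$mc\ge\frac{WG}{12}\ge\frac W{384}\min\{X,1+\ln r\}.$$

Lemma 2 completes the proof. $\square$

## C PROOFS FOR RESULTS IN SECTION 5

### C.1 PROOF OF THEOREM 3

Fix a round $\tau$ and put $d_t=\tau-t$. Only jobs with $0\le d_t<\lambda$ can be active in round $\tau$.

**Step 1: Recent or unfinished jobs.** At most $\lceil W\rceil$ of these jobs have $d_t<W$, and at most $W$ are active in round $\tau$ under the witness. Each has expected size $(K-1)/\ln K$. Together they contribute at most $3W(K-1)/\ln K$.

**Step 2: The remaining jobs.** These jobs satisfy $d_t\ge W$ and $\lambda_t(x_t^\star)\le d_t$. If such a job is active in round $\tau$ with size $x$, then $\lambda_t(x)>d_t$, and hence $x<x_t^\star$. Monotonicity gives

$$xd_t<x\lambda_t(x)\le x_t^\star\lambda_t(x_t^\star)\le x_t^\star|I_t(x_t^\star)|.$$

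Integrating $x$ against the density $1/(x\ln K)$ bounds the job's expected contribution by

$$\frac{x_t^\star|I_t(x_t^\star)|}{d_t\ln K}\le\frac1{\ln K}\sum_{s\in I_t(x_t^\star)}\frac{x_t^\star}{\max\{W,\tau-s\}}.$$

Here we used $1\le\tau-s\le d_t<\lambda$ for $s\in I_t(x_t^\star)$. The witness has load at most $W$, so these jobs together contribute at most

$$\frac W{\ln K}\sum_{u=1}^{\lambda}\frac1{\max\{W,u\}}\le\frac W{\ln K}\int_0^\lambda\frac{du}{\max\{W,u\}}=\frac{W(1+\ln r)}{\ln K}.$$

Adding the two contributions proves the theorem. $\square$

### C.2 PROOF OF THEOREM 4

**Lemma 5.** *Let $K\in[1,X]$, and let $N\ge1$ and $h\ge2$ be integers with $K+N\le W$ and $(2hK)^N\le r$. Put $m=\lfloor W/(K+N)\rfloor$. There is a hard distribution of monotone jobs with value at least $(1-1/h)^2NKm$. There is also one with constant weights and value at least $NKm/4$.*

*Proof.* Set $n=\lceil hK\rceil$, $D=\lceil hW\rceil$ and $D_i=n^{N-i}D$ for $i\in[N]$. Draw $\sigma_1,\dots,\sigma_N$ independently and uniformly from $\{0,\dots,n-1\}$. Define

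$$b_1=1,\qquad b_{i+1}=b_i+\sigma_iD_i+m.$$

Phase $i$ consists of the batches $a=0,\dots,\sigma_i$. Batch $a$ has one job in each round $t=b_i+aD_i+j$ with $0\le j<m$, and this job has the monotone curve

$$\lambda_t(x)=\frac{KD_i}{\min\{x,K\}}.$$

The arrival rounds are distinct because $m\le D_i$. All durations are at most $KD_1\le W(2hK)^N\le\lambda$.

*The witness.* Give size $1$ to the last batch of each phase, and size $K$ to all other jobs. A job of size $K$ releases its resource exactly when the corresponding job of the next batch arrives. Hence at most $m$ jobs of size $K$ are active at once, and none runs into the next phase. There are $Nm$ jobs of size $1$ in total. The load is at most $m(K+N)\le W$.

*The target.* Draw $u$ independently and uniformly from $\{0,\dots,D-1\}$, and let $\tau=b_{N+1}+u$. Consider job $j$ of batch $a$ in phase $i$, arriving in round $t$. The input up to round $t$ reveals exactly $\sigma_1,\dots,\sigma_{i-1}$ and the event $\sigma_i\ge a$. Conditionally on this information,

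$$Y=(\sigma_i-a)D_i+\sum_{i'>i}\sigma_{i'}D_{i'}+u$$

is uniform on $\{0,\dots,(n-a)D_i-1\}$. Moreover, $\tau-t=Y+\delta$, where $\delta=(N-i+1)m-j$. For every size $x$,

$$0<\delta\le W\le D_i/h\le\lambda_t(x)/h.$$

The job is therefore active in round $\tau$ whenever $Y<(1-1/h)\lambda_t(x)$. Since $x\ge1$ and $x\lambda_t(x)\ge KD_i$, its conditional expected load in round $\tau$ is at least

$$x\min\Big\{1,\frac{(1-1/h)\lambda_t(x)}{(n-a)D_i}\Big\}\ \ge\ \frac{(1-1/h)K}{\max\{K,n-a\}}=:v_t.$$

The load in round $\tau$ never exceeds $B$. Hence every deterministic online algorithm accepts expected weight at most $B$.

*The value.* Batch $a$ appears with probability $(n-a)/n$. At least $n-K\ge(1-1/h)n$ indices $a$ satisfy $n-a\ge K$. Each of them contributes expected weight $(1-1/h)Km/n$ per phase. This proves the first claim.

For the second claim, lower every weight to $(1-1/h)K/n$. The expected number of jobs is $Nm(n+1)/2$, so the value is at least $NKm/4$. $\square$

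We now prove the theorem. For $r\ge16$, we use the elementary bounds

$$e\le L\le\ln r,\qquad\ln L\ge\tfrac12\ln\ln r,\qquad L^L\le r.$$

**Step 1: Upper bounds.** If $r<16$, use Theorem 2. Assume now that $r\ge16$.

If $X\le L$, combine (1) with Lemma 1. The ratio is at most $16XW/B$, and it is at most $(1+o(1))XW/B$ when $X/B\to0$.

If $X>L$, use Theorem 3 with $K=L$. The bound on the expected load is at most $5WL$, and it is $(1+o(1))WL$ as $r\to\infty$. Lemma 1 gives the ratio $O(LW/B)$. When also $X/L\to\infty$, we have $K/B\le L/X\to0$, so the ratio is at most $(1+o(1))LW/B$.

**Step 2: The lower bound up to constants.** If $\min\{X,L\}<4$, use the trivial instance. Otherwise take $h=2$ and $K=N=\lfloor\min\{X,L\}/4\rfloor$. Then $K+N\le W$, $(2hK)^N\le L^L\le r$ and $m\ge W/(4K)$. Lemma 5 gives a hard distribution with constant weights and value at least

$$\frac{KW}{16}\ge\frac{W\min\{X,L\}}{128}.$$

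Lemma 2 gives the lower bound, including the claim about unit revenues.

**Step 3: The leading constants.** If $h\to\infty$ and $(K+N)/W\to0$, Lemmas 2 and 5 give

$$\alpha^\star_{\rm mon}\ge(1-o(1))\,\frac WB\cdot\frac{NK}{K+N}. \tag{3}$$

For part 1, choose

$$h=\big\lfloor\min\{\ln L,\sqrt{X/L}\}\big\rfloor,\qquad K=hL,\qquad N=\Big\lfloor\frac{\ln r}{\ln(2hK)}\Big\rfloor.$$

Then $h\to\infty$, $K\le X/h$ and $(2hK)^N\le r$. Since $\ln(2hK)=(1+o(1))\ln\ln r$, we have $N=(1+o(1))L=o(K)$. Also $(K+N)/W\to0$. Hence (3) equals $(1-o(1))LW/B$.

For part 2, choose

$$h=\big\lfloor\sqrt{\min\{L,B\}/X}\big\rfloor,\qquad K=X,\qquad N=\lceil hX\rceil.$$

Then $h\to\infty$. Eventually $N\le2hK\le L$, so $(2hK)^N\le r$. Also $(K+N)/W\le3/h\to0$ and $K=o(N)$. Hence (3) equals $(1-o(1))XW/B$. $\square$
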